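# Sharp Width, Sample and Iteration Complexity of PINNs for Elliptic Equations under Projected Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complete error analysis of physics-informed neural networks (PINNs) determines how many sub-networks, samples and iterations guarantee a given accuracy. For elliptic equations solved by projected stochastic gradient descent (PSGD), the known bounds for a squared $H^{1/2}$ error $\epsilon$ are very large powers of $\epsilon^{-1}$. This paper determines the optimal powers. For a smooth problem on a convex domain in dimension $d\ge3$ with solution in $H^m$, we show that $\widetilde{\mathcal O}(\epsilon^{-d/(2m-1)})$ tanh neurons, samples and single-sample steps suffice, and that none of the three exponents can be lowered. The same output is minimax optimal, up to logarithms, in every $H^s$ with $0\le s\le2$. The $H^2$ result needs only a convex domain and continuous leading coefficients. Training proceeds through randomly initialized blocks whose scales first increase and then decrease. A duality argument shows that the second half gains accuracy that no bound on the residual can provide.

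**AMS subject classifications:** 65N15, 65Y20, 68T07

**Key words:** Physics-informed neural networks, projected stochastic gradient descent, optimal complexity, duality.

## 1 Introduction

For finite element methods, the optimal order of the error is known in each Sobolev norm, and multigrid solvers reach it at optimal cost [10]. PINNs [20] replace the mesh by a neural network and the linear solver by stochastic gradient descent on a sampled residual. A comparable theory for them has to control the approximation, optimization and statistical errors together.

Sharp results exist for parts of this task. Random tanh features attain the optimal Sobolev approximation rates [8]. Optimal or nearly matching sampling bounds are known for exact minimizers of several residual losses [4, 6, 17]. These works leave out the cost of gradient training. Projected gradient descent is analyzed in [18], with rate $T^{-1/2}$ after $T$ steps up to width and approximation terms. The closest work is that of Jiao, Li, Sun, Wu and Yang [12], which follows [13, 15] and is surveyed in [14]. Their Theorem 3.5 shows that PSGD reaches a squared $H^{1/2}$ error $\widetilde{\mathcal O}(\epsilon)$ with $q\sim\epsilon^{-\tilde C_1}$ sub-networks, $T_{\rm iter}\sim\epsilon^{-\tilde C_2}$ steps and $N\sim\epsilon^{-\tilde C_3}$ samples.

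Two gaps remain. First, these exponents are large. For $d=3$ and a $C^4$ solution they exceed $760$, $1070$ and $320$. Second, the error is bounded through the residual, which cannot decay as fast as the optimal $H^{1/2}$ error (Remark 3.1). Sharper estimates of the same three terms therefore cannot give the right answer.

In this work we close both gaps for $d\ge3$. We obtain $q=N=T_{\rm iter}=\widetilde{\mathcal O}(\epsilon^{-\alpha})$ with the following exponents.

| Result | Hypotheses | Quantity bounded by $\epsilon$ | $\alpha$ | $d=3,\ m=4$ |
|---|---|---|---|---|
| Theorem 3.5(ii) | smooth boundary and coefficients | squared $H^{1/2}$ error | $\frac d{2m-1}$, optimal | $3/7$ |
| Theorem 3.5(i) | those of [12] | squared $H^2$ error | $\frac d{2m-4}$, optimal | $3/4$ |
| Proposition 3.1 | those of [12] | residual loss | $\frac{\max\{d,2m-1\}}{2m-4}$ | $7/4$ |

We use the network class, uniform initialization and projected update of [12], with each sample used once. Theorem 3.5 also trains the network block by block, weights the boundary term, and returns the last iterate. Proposition 3.1 needs neither blocks nor weights. For $d\le2$, Theorem 3.5 holds with $3$ in place of $d$, and we do not claim optimality there.

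Several ingredients come from earlier work. Fitting successive networks to the residual was proposed in [1, 23], and an analogous multilevel Monte Carlo scheme is analyzed in [16]. The boundary weight and its use with duality are due to Bramble and Schatz [5]. Heinrich [11] identified the gain from random sampling for elliptic problems. We also use a ridge deconvolution as in [8], the operator comparison of [2], and a last-iterate argument in the spirit of [3, 22]. The main new step is Theorem 3.3: the adjoint of fine-to-coarse training is a coarse-to-fine solver for the dual problem.

Section 2 describes the problem, the networks and the algorithm. Section 3 contains the error analysis, ending with the main result and the lower bounds. Auxiliary proofs are in the appendices.

### 1.1 Notation

For vectors, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the $\ell^2$, $\ell^1$ and $\ell^\infty$ norms. Function spaces are over $\mathcal D$ unless indicated. We write $(\cdot,\cdot)$ for the $L^2$ inner product, and the subscript $\partial$ refers to $L^2(\partial\mathcal D)$.

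The integer $n$ is always sufficiently large, and $\ell=1+\log n$. The constants $C,c>0$ and the threshold for $n$ depend only on $\mathcal D$, $L$, $m$, $\bar m$ and $R_*$, introduced below. We write $A\lesssim A'$ for $A\le C\ell^CA'$, and $\widetilde{\mathcal O}$ hides powers of logarithms.

## 2 Preliminaries

### 2.1 Problem set-up

Let $\mathcal D\subset[0,1]^d$ be open and convex, and consider
$$Lv:=-\sum_{i,j}\kappa_{ij}\partial_i\partial_jv+\sum_i\nu_i\partial_iv+\mu v=f\ \text{ in }\mathcal D,\qquad v=\psi\ \text{ on }\partial\mathcal D. \tag{2.1}$$
The residual loss is $\mathcal J(v)=\|Lv-f\|_{L^2}^2+\|v-\psi\|_\partial^2$. Our standing assumption is that of [12], with $C^m$ weakened to $H^m$.

**(A1)** The matrix $\kappa$ is symmetric, continuous and positive definite on $\bar{\mathcal D}$, and $\nu_i,\mu\in L^\infty$. Problem (2.1) has a unique solution $v_*\in H^2$, and $\|v_*\|_{H^m}\le R_*$ for a real $m>2$.

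For the rates in weaker norms we add:

**(A2)** The boundary $\partial\mathcal D$ is $C^\infty$, and the coefficients of $L$ lie in $C^\infty(\bar{\mathcal D})$.

Under (A1) and (A2), the Fredholm alternative and boundary regularity [7, §§6.2–6.3] give the following. For each fixed integer $r\ge2$, the problem $Lw=g_1$, $w|_{\partial\mathcal D}=g_2|_{\partial\mathcal D}$ is uniquely solvable, with
$$\|w\|_{H^r}\le C\big(\|g_1\|_{H^{r-2}}+\|g_2\|_{H^r}\big). \tag{2.2}$$
The same holds for the formal adjoint $L^*$.

### 2.2 Neural network class

We use the parallel networks of [12] with sub-networks of width one and depth two:
$$v=\sum_{i=1}^q\delta_i\Phi_{\boldsymbol\omega_i},\qquad \Phi_{\boldsymbol\omega}(x)=a\tanh(\boldsymbol w\cdot x+b)+a',\qquad \boldsymbol\omega=(\boldsymbol w,b,a,a').$$
A *block of scale $B$* is a group of $M\ge n$ sub-networks. Its outer weights $\delta_i$ start at zero. Its inner weights $\boldsymbol\omega_i$ start independent and uniform on $[-B,B]^{d+3}$.

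We normalize by $\phi_{\boldsymbol\omega}=\Phi_{\boldsymbol\omega}/B$ and $\boldsymbol c=B\sqrt M\,\boldsymbol\delta$. The block then computes $M^{-1/2}\sum_ic_i\phi_{\boldsymbol\omega_i}$.

### 2.3 Projected stochastic gradient descent

For a pair $Z=(S,T)$, uniform on $\mathcal D\times\partial\mathcal D$, put
$$\mathcal L_B(v;Z)=|\mathcal D|\,(Lv-f)^2(S)+B^3|\partial\mathcal D|\,(v-\psi)^2(T).$$
To *train* a block of scale $B$, we hold the other blocks fixed and apply $n$ steps
$$(\boldsymbol\omega,\boldsymbol\delta)\leftarrow{\rm Proj}_{X_\xi\times Y_\rho}\big\{(\boldsymbol\omega,\boldsymbol\delta)-\gamma\nabla_{(\boldsymbol\omega,\boldsymbol\delta)}\mathcal L_B(v;Z_t)\big\},\qquad \gamma=\frac{\tau}{2B^2Mn}, \tag{2.3}$$
to all weights of the block. Here $v$ is the whole network, each $Z_t$ is a new independent pair, and
$$X_\xi=\{|\boldsymbol\omega-\boldsymbol\omega^{(0)}|\le\xi\},\qquad Y_\rho=\{|\boldsymbol\delta|_1\le\rho\}.$$

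Fix an integer $\bar m\ge\max\{m,4\}$ and set
$$d_*=\max\{d,3\},\quad p=2\bar m+1,\quad \Lambda=\ell^{5p+3d},\quad\theta=\Lambda^{-\bar m},\quad B_k=\Lambda^k,\quad\tau_k=\theta^{-2}B_k^{d_*-3}.$$
Let $K$ be the largest integer with $B_K^{d_*}\le\theta^4\ell^{-2}n$. Then $1\le K\le\ell$, $n^{1/d_*}\lesssim B_K\le n^{1/d_*}$, and
$$\ell^2B_k^3\tau_k/n\le\theta_k^2,\qquad\text{where }\ \theta_k:=\theta\,(B_k/B_K)^{d_*/2}\le\theta. \tag{2.4}$$

A block has *level* $k$ if $(B,\tau)=(B_k,\tau_k)$. Our network has $2K$ independent blocks, trained once each in the order of levels
$$1,2,\dots,K\quad\text{(ascent)},\qquad K,K-1,\dots,1\quad\text{(descent)}.$$
The output $v_{\mathcal A}$ is the last iterate. Thus $q=2KM$ and $N=T_{\rm iter}=2Kn$.

More generally, we call a block *admissible* if $B,\tau\ge1$ and $\ell^2B^3\tau\le\theta^2n$. By (2.4), all $2K$ blocks are admissible.

## 3 Complete error analysis

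We decompose the error in Section 3.1, estimate its parts in Sections 3.2–3.4, and combine them in Section 3.5.

### 3.1 Error decomposition

Let $\mathcal Y=L^2(\mathcal D)\times L^2(\partial\mathcal D)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Define
$$\mathcal R_Bv=(Lv,\,B^{3/2}v|_{\partial\mathcal D}),\qquad\|v\|_B=\|\mathcal R_Bv\|.$$
For $B\le B'$ we have $\|v\|_B\le\|v\|_{B'}\le(B'/B)^{3/2}\|v\|_B$.

The initial inner weights of a block define an operator
$$F:\mathbb R^M\to\mathcal Y,\qquad F\boldsymbol c=M^{-1/2}\sum_ic_i\mathcal R_B\phi_{\boldsymbol\omega_i}.$$
Put $\eta=\tau/n$. Given $y\in\mathcal Y$, exact gradient descent with frozen inner weights reads
$$\bar{\boldsymbol c}_0=0,\qquad\bar{\boldsymbol c}_{t+1}=\bar{\boldsymbol c}_t+\eta F^*(y-F\bar{\boldsymbol c}_t).$$
Let $Uy$ be the network with coefficients $\bar{\boldsymbol c}_n$, and set $P=(I-\eta FF^*)^n$ and $Q=I-U\mathcal R_B$. These operators are linear, and
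$$y-\mathcal R_BUy=Py,\qquad\mathcal R_BQ=P\mathcal R_B. \tag{3.1}$$

Suppose the error $v_*-v$ equals $e$ before the block is trained, and the trained block computes $u$. The new error is
$$e-u=Qe+\chi,\qquad\chi:=U\mathcal R_Be-u. \tag{3.2}$$
The term $\chi$ collects the sampling noise and the effect of the moving inner weights.

**Theorem 3.1.** *Let $e_K$ be the error after the ascent. Let $Q_k,\chi_k$ belong to the descending block of level $k$, and put $W_0=I$, $W_k=Q_1\cdots Q_k$. Then*
$$v_*-v_{\mathcal A}=W_Ke_K+\sum_{k=1}^KW_{k-1}\chi_k .$$

*Proof.* Apply (3.2) for $k=K,\dots,1$. ∎

We also need to pass from $\|\cdot\|_B$ to $H^2$. Stein's extension operator ${\rm Ext}$ is bounded from $H^r(\mathcal D)$ to $H^r(\mathbb R^d)$ for every $r\ge0$, by [21, Ch. VI] and interpolation. Let $w_B$ be the Fourier truncation of ${\rm Ext}\,w$ to frequencies of modulus at most $B$, and define the seminorm
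$$\mathcal T_B(w)=\|{\rm Ext}\,w-w_B\|_{H^2(\mathbb R^d)}.$$
Plancherel's identity and the trace inequality $\|g\|_\partial^2\le C\|g\|_{L^2}\|g\|_{H^1}$ give
$$\|w-w_B\|_B\le C\mathcal T_B(w),\qquad\mathcal T_B(w)\le CB^{2-r}\|w\|_{H^r}\quad(2\le r\le p). \tag{3.3}$$
The next lemma is proved in Appendix B.

**Lemma 3.1.** *For $B\ge1$ and $w\in H^2$, we have $\|w\|_{H^2}\le C\big(\|w\|_B+\mathcal T_B(w)\big)$.*

### 3.2 Approximation error

For $y=(y^1,y^2)\in\mathcal Y$, write $y(Z)=\big(|\mathcal D|^{1/2}y^1(S),\,|\partial\mathcal D|^{1/2}y^2(T)\big)$. Then $\mathbb E\,y(Z)\cdot y'(Z)=\langle y,y'\rangle$. Let $F(Z)$ be the matrix of $\boldsymbol c\mapsto(F\boldsymbol c)(Z)$, and let $\Sigma$ be the mean of $FF^*$ over the initialization. The following two lemmas are proved in Appendix A.

**Lemma 3.2.** *With probability at least $1-\exp(-c\ell^2)$, an admissible block satisfies the following, with $G=CB^3$.*

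*(a) $I+\tau\Sigma\preceq2(I+\tau FF^*)$.*

*(b) If $\tilde F$ is formed from any inner weights in $X_\xi$, where $\xi\le B$, then $\|\tilde F(Z)\|^2\le G$ for almost every $Z$, and $\|\tilde F-F\|^2\le G\xi^2/M$.*

**Lemma 3.3.** *If $B\ge1$ and $u=\sum_i\alpha_i\phi_{\boldsymbol\omega_i}$ is a finite sum with $|\boldsymbol\omega_i|_\infty\le2B$, then*
$$\|u\|_{H^2}+B^{2-p}\|u\|_{H^p}\le C\Lambda\big(\|u\|_B+B^2n^{-2}|\boldsymbol\alpha|_1\big).$$

Let $\mathcal G_0$ be the event that all blocks satisfy (a) and (b). After decreasing $c$, it has probability at least $1-\exp(-c\ell^2)$. From now on we fix an initialization in $\mathcal G_0$, and $\mathbb E_{\rm SGD}$ denotes expectation over the pairs $Z_t$. Note that $\|F\|^2\le G$ and $\eta G\le C\theta^2\ell^{-2}\le1/2$.

Our approximation error includes the size of the coefficients:
$$\varepsilon_{app}(y)^2:=\min_{\boldsymbol c}\big\{\|y-F\boldsymbol c\|^2+\tau^{-1}|\boldsymbol c|^2\big\}=\langle y,(I+\tau FF^*)^{-1}y\rangle .$$

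**Theorem 3.2.** *For every $w\in H^2$,*
$$\varepsilon_{app}(\mathcal R_Bw)\le C\mathcal T_B(w)+C\big(\tau^{-1/2}+\exp(-cB)\big)\|w_B\|_{H^{(d+1)/2}(\mathbb R^d)}.$$

The proof is given in Appendix C.

### 3.3 Optimization error

This section concerns the operators $P$, $U$ and $W_k$, which do not depend on the samples. We begin with one block.

**Lemma 3.4.** *For a block of level $k$, we have $0\preceq P\preceq I$ and $|\bar{\boldsymbol c}_n|^2\le\tau_k\|y\|^2$. Moreover,*
$$\|Uy\|_{H^2}+B_k^{2-p}\|Uy\|_{H^p}\le C\Lambda\|y\|, \tag{3.4}$$
$$\|P\mathcal R_{B_k}w\|\le C\theta\|w\|_{B_k}+C\mathcal T_{B_k}(w). \tag{3.5}$$

*Proof.* Drop the index $k$. For $0<\lambda\le1/\eta$,
$$\lambda^{-1}\big(1-(1-\eta\lambda)^n\big)^2\le\tau,\qquad(1-\eta\lambda)^{2n}\le(1+\tau\lambda)^{-1}.$$
The spectral theorem gives the first two claims and $\|Py\|\le\varepsilon_{app}(y)$.

By (3.1), $\|Uy\|_B\le\|y\|$. The coefficients of $Uy$ in Lemma 3.3 satisfy $|\boldsymbol\alpha|_1\le|\bar{\boldsymbol c}_n|$, and $B^2\sqrt\tau\le n$. This proves (3.4).

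Finally,
$$\|w_B\|_{H^{(d+1)/2}(\mathbb R^d)}\le CB^{(d_*-3)/2}\|w\|_{H^2},\qquad B^{(d_*-3)/2}\exp(-cB)\le CB^{-\bar m}\le C\theta.$$
Theorem 3.2 therefore gives $\|P\mathcal R_Bw\|\le C\theta\|w\|_{H^2}+C\mathcal T_B(w)$. Lemma 3.1 yields (3.5). ∎

One recursion governs both the ascent and the adjoint of the descent.

**Lemma 3.5.** *Let $2\le r\le\bar m$ and let $C_0$ be a constant. Suppose that $E_0\le C_0$ and, for $1\le k\le K$,*
$$E_k\le C_0\Big(B_k^{2-r}+\theta\Lambda^{3/2}E_{k-1}+\Lambda^{5/2}\sum_{j=1}^{k-1}(B_j/B_k)^{p-2}E_{j-1}\Big).$$
*Then $E_k\le2C_0B_k^{2-r}$ for $0\le k\le K$.*

*Proof.* We use induction on $k$. Since $p-r\ge r+1$, the last two terms in the bracket sum to at most
$$2C_0B_k^{2-r}\Big(\theta\Lambda^{r-1/2}+\Lambda^{r+1/2}\sum_{i\ge1}\Lambda^{-i(p-r)}\Big)\le6C_0\Lambda^{-1/2}B_k^{2-r}.$$
For large $n$ this is at most $B_k^{2-r}$. ∎

The classical duality argument rests on Galerkin orthogonality, which a finite run of gradient descent does not provide. The following theorem replaces it.

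**Theorem 3.3.** *Assume (A2). For $0\le k\le K$, $0\le s\le2$ and $v\in H^2$,*
$$\|W_kv\|_{L^2}\le CB_k^{-2}\|v\|_{B_k},\qquad\|W_kv\|_{H^s}\lesssim B_k^{s-2}\big(\|v\|_{B_k}+\|v\|_{H^2}\big).$$

*Proof.* **Step 1: The adjoint iteration.** Let $\|\varphi\|_{L^2}=1$, and let $z_0\in H^2\cap H_0^1$ solve $L^*z_0=\varphi$. Extend the outer normal $\mathbf n$ smoothly to $\bar{\mathcal D}$ and put $g_0=-\kappa\mathbf n\cdot\nabla z_0$. Then $\|z_0\|_{H^2}+\|g_0\|_{H^1}\le C$. Green's formula is the case $k=0$ of
$$(W_kv,\varphi)=(Lv,z_k)+(v,g_k)_\partial\qquad\text{for all }v\in H^2. \tag{3.6}$$

Let $P_k,U_k$ belong to the descending block of level $k$. Define recursively
$$y_k=(z_{k-1},B_k^{-3/2}g_{k-1}),\quad u_k=U_ky_k,\quad z_k=z_{k-1}-Lu_k,\quad g_k=g_{k-1}-B_k^3u_k .$$
By (3.1), $P_ky_k=(z_k,B_k^{-3/2}g_k)$. If (3.6) holds for $k-1$, then
$$(W_{k-1}Q_kv,\varphi)=\langle\mathcal R_{B_k}Q_kv,y_k\rangle=\langle\mathcal R_{B_k}v,P_ky_k\rangle,$$
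which is (3.6) for $k$.

Put $E_k=\|(z_k,B_k^{-3/2}g_k)\|$. Then $E_0\le C$ and $\|y_k\|\le E_{k-1}$. By (3.4),
$$\|u_k\|_{H^p}\le C\Lambda B_k^{p-2}E_{k-1}. \tag{3.7}$$

**Step 2: The vector $y_k$ is nearly the residual of a smooth function.** Let $\tilde g=(g_0)_{B_k}$. Plancherel's identity and the trace inequality give
$$\|\tilde g\|_{H^4}\le CB_k^3,\qquad\|g_0-\tilde g\|_\partial\le CB_k^{-1/2}.$$
Define $w'$ and $w''$ by
$$Lw'=z_0,\quad w'|_{\partial\mathcal D}=B_k^{-3}\tilde g;\qquad Lw''=\sum_{j<k}Lu_j,\quad w''|_{\partial\mathcal D}=\sum_{j<k}(B_j/B_k)^3u_j .$$
By (2.2), $\|w'\|_{H^4}\le C$ and $\|w''\|_{H^p}\le C\sum_{j<k}\|u_j\|_{H^p}$. For $w=w'-w''$ we have
$$y_k-\mathcal R_{B_k}w=\big(0,\,B_k^{-3/2}(g_0-\tilde g)\big),\qquad\|y_k-\mathcal R_{B_k}w\|\le CB_k^{-2}.$$
In particular $\|w\|_{B_k}\le E_{k-1}+CB_k^{-2}$. Now (3.5), (3.3) and (3.7) give
$$E_k=\|P_ky_k\|\le C\Big(B_k^{-2}+\theta E_{k-1}+\Lambda\sum_{j=1}^{k-1}(B_j/B_k)^{p-2}E_{j-1}\Big).$$
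Lemma 3.5 with $r=4$ shows that $E_k\le CB_k^{-2}$. By (3.6), $|(W_kv,\varphi)|\le E_k\|v\|_{B_k}$. Taking the supremum over $\varphi$ proves the first estimate.

**Step 3: Interpolation.** By (3.1) and Lemma 3.4,
$$\|Q_jv\|_{B_{j-1}}\le\|v\|_{B_j},\qquad\|Q_jv-v\|_{H^2}\le C\Lambda\|v\|_{B_j}.$$
Hence $\|W_kv\|_{H^2}\le\|v\|_{H^2}+CK\Lambda\|v\|_{B_k}$. The second estimate follows from $\|g\|_{H^s}\le C\|g\|_{L^2}^{1-s/2}\|g\|_{H^2}^{s/2}$. ∎

### 3.4 Statistical error

We write $[g]_X=(\mathbb E_{\rm SGD}\|g\|_X^2)^{1/2}$, and omit the subscript for scalars, vectors and elements of $\mathcal Y$. The deviation $\chi$ in (3.2) turns out to be proportional to the current error.

**Theorem 3.4.** *Let $\xi\le1$ and $\rho=\infty$. For a block of level $k$, conditionally on the earlier blocks,*
$$[\chi]_{B_k}\le C\theta_k\|e\|_{B_k},\qquad[\chi]_{H^2}\le C\Lambda\theta_k\|e\|_{B_k},\qquad[u]_{H^2}+B_k^{2-p}[u]_{H^p}\le C\Lambda\|e\|_{B_k}.$$

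*Proof.* Write $B=B_k$, $\tau=\tau_k$ and $y=\mathcal R_Be$. Let $F_t$ be formed from the inner weights at step $t$, and put $r_t=y-F_t\boldsymbol c_t$. Since $2\gamma B^2M=\eta$, the outer part of (2.3) is
$$\boldsymbol c_{t+1}=\boldsymbol c_t+\eta F_t(Z_t)^{\rm T}r_t(Z_t)=\boldsymbol c_t+\eta F_t^*r_t+\eta\boldsymbol\zeta_t .$$
Let $\mathbb E_t$ denote expectation over $Z_t$ given the past. Then $\mathbb E_t\boldsymbol\zeta_t=0$, and $\mathbb E_t|\boldsymbol\zeta_t|^2\le G\|r_t\|^2$ by Lemma 3.2(b).

**Step 1: The size of the coefficients.** For any $\boldsymbol c^*$,
$$2\langle r_t,F_t(\boldsymbol c_t-\boldsymbol c^*)\rangle\le\|y-F_t\boldsymbol c^*\|^2-\|r_t\|^2.$$
Therefore
$$\mathbb E_t|\boldsymbol c_{t+1}-\boldsymbol c^*|^2\le|\boldsymbol c_t-\boldsymbol c^*|^2-\eta(1-\eta G)\|r_t\|^2+\eta\|y-F_t\boldsymbol c^*\|^2. \tag{3.8}$$
The choice $\boldsymbol c^*=0$ gives $[\boldsymbol c_t]\le\sqrt\tau\|y\|$ for $t\le n$. In particular $\bar r:=\max_{t\le n}[r_t]$ is finite.

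**Step 2: Comparison with the frozen iteration.** Put $\beta=(\eta G)^{1/2}$, $\Delta_t=F_t-F$ and $V=I-\eta F^*F$. By (2.4), $\beta\ell\le C\theta_k\le1/8$. By Lemma 3.2(b), $\|\Delta_t\|\le\beta\tau^{-1/2}$. Subtracting the two recursions gives
$$r_t-(y-F\bar{\boldsymbol c}_t)=-\Delta_t\boldsymbol c_t-\eta\sum_{j<t}FV^{t-1-j}\big(\boldsymbol\zeta_j-F^*\Delta_j\boldsymbol c_j+\Delta_j^*r_j\big).$$
Since $x(1-x)^i\le1/(i+1)$ on $[0,1]$, both $\|FV^i\|^2$ and $\|FV^iF^*\|$ are at most $1/(\eta(i+1))$. The four contributions on the right therefore have root mean square at most
$$\beta\|y\|,\qquad\beta\sqrt\ell\,\bar r,\qquad\beta\ell\|y\|,\qquad2\beta\bar r,$$
respectively. The second bound uses orthogonality of martingale differences, and the last two use Minkowski's inequality.

As $\|y-F\bar{\boldsymbol c}_t\|\le\|y\|$, we obtain $\bar r\le\|y\|+2\beta\ell\|y\|+3\beta\ell\bar r$. Hence
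$$\bar r\le2\|y\|,\qquad[\chi]_B=[r_n-Py]\le8\beta\ell\|y\|\le C\theta_k\|y\|. \tag{3.9}$$

**Step 3: Sobolev norms.** Both $u$ and $\chi$ are sums as in Lemma 3.3, with $|\boldsymbol\alpha|_1\le|\boldsymbol c_n|+|\bar{\boldsymbol c}_n|$. The remainder $B^2n^{-2}|\boldsymbol\alpha|_1$ has root mean square at most $2\|y\|/n\le2\theta_k\|y\|$. Also $[u]_B=[y-r_n]\le3\|y\|$. Lemma 3.3 gives the remaining claims. ∎

### 3.5 Main result

**Theorem 3.5.** *Assume (A1). Run the algorithm of Section 2.3 with any $M\ge n$, $\xi\in[0,\infty]$ and $\rho\in[n,\infty]$. There is an event $\mathcal G$ of probability at least $1-n^{-2/d_*}$ with the following properties.*

*(i) The last iterate satisfies*
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|v_{\mathcal A}-v_*\|_{H^2}^2\big]\lesssim n^{-2(m-2)/d_*}.$$

*(ii) If (A2) also holds, then for every $s\in[0,2]$,*
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|v_{\mathcal A}-v_*\|_{H^s}^2\big]\lesssim n^{-2(m-s)/d_*}+n^{-2(m-2)/d_*-1}.$$
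*In particular, with $M=n$, a squared $H^{1/2}$ error $\epsilon$ is reached with*
$$q=N=T_{\rm iter}=\widetilde{\mathcal O}\big(\epsilon^{-d_*/(2m-1)}\big).$$

*If $\xi\le1$ and $\rho=\infty$, one may take $\mathcal G=\mathcal G_0$. The bounds then hold for $\mathbb E_{\rm SGD}$ with probability at least $1-\exp(-c\log^2n)$ over the initialization.*

*Proof.* In Steps 1–3 we assume $\xi\le1$ and $\rho=\infty$.

**Step 1: The ascent.** Let $u_j$ be the trained ascending block of level $j$. Put $e_k=v_*-\sum_{j\le k}u_j$ and $E_k=[e_k]_{B_k}$. Then $E_0\le C$ and $[e_{k-1}]_{B_k}\le\Lambda^{3/2}E_{k-1}$. By (3.3) and Theorem 3.4, for $i\le k$,
$$[\mathcal T_{B_k}(e_i)]\le CB_k^{2-m}+C\Lambda^{5/2}\sum_{j=1}^{i}(B_j/B_k)^{p-2}E_{j-1}. \tag{3.10}$$
By (3.2), (3.5) and Theorem 3.4,
$$E_k\le C\theta\Lambda^{3/2}E_{k-1}+C[\mathcal T_{B_k}(e_{k-1})].$$
Lemma 3.5 with $r=m$ gives $E_k\le CB_k^{2-m}$. Using (3.10) with $i=k=K$ and Lemma 3.1, we find
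$$[e_K]_{B_K}+[e_K]_{H^2}\lesssim B_K^{2-m}.$$

**Step 2: The descent in $H^2$.** Let $e_k'$ be the error just before the descending block of level $k$, so that $e'_K=e_K$. Since $\|P\|\le1$, Theorem 3.4 gives
$$[e'_{k-1}]_{B_{k-1}}\le(1+C\theta)[e'_k]_{B_k}.$$
As $K\theta\le1$, it follows that $[e_k']_{B_k}\le CB_K^{2-m}$ for all $k$. By Theorem 3.4, each descending block has $[u]_{H^2}\lesssim B_K^{2-m}$. Summing over the $K\le\ell$ blocks proves (i).

**Step 3: The descent in $H^s$.** Step 2 and Theorem 3.4 give $[\chi_k]_{B_k}+[\chi_k]_{H^2}\lesssim\theta_kB_K^{2-m}$. By Theorems 3.1 and 3.3,
$$[v_*-v_{\mathcal A}]_{H^s}\lesssim B_K^{2-m}\Big(B_K^{s-2}+\sum_{k=1}^KB_k^{s-2}(B_k/B_K)^{d_*/2}\Big)\lesssim B_K^{s-m}+B_K^{2-m-d_*/2}.$$
This proves (ii). For $s=1/2$ the first term dominates because $d_*\ge3$.

**Step 4: General radii.** Consider the reference run with radii $(\min\{\xi,1\},\infty)$ and the same random inputs. Let $\mathcal G\subset\mathcal G_0$ be the event that, in every block of this run, $|\boldsymbol c_t|\le n$ for all $t$ and the unprojected inner steps have total length at most $1$.

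On $\mathcal G$ we have $|\boldsymbol\delta_t|_1\le|\boldsymbol c_t|\le\rho$. If $\xi>1$, no inner projection acts. By induction on the steps, the two runs coincide on $\mathcal G$.

It remains to bound the probability of $\mathcal G$. By (A.1) below, an inner step has length at most $C\gamma B^2M^{-1/2}|\boldsymbol c_t|\,|r_t(Z_t)|$. Recall that $[\boldsymbol c_t]\le\sqrt\tau\|y\|$ and $[r_t]\le2\|y\|$. By Markov's inequality, a given block violates one of the two conditions with probability at most
$$C\big(\tau/n+(\tau/M)^{3/2}\big)\,\mathbb E_{\rm SGD}\|y\|^2\lesssim n^{-3/d_*}.$$
Here we used $\tau\le\tau_K\lesssim n^{1-3/d_*}$, and $\mathbb E_{\rm SGD}\|y\|^2\lesssim1$ from Steps 1 and 2. A union bound completes the proof. ∎

The following lower bounds use classical sign and counting arguments. They are proved in Appendix D.

**Theorem 3.6.** *Let $m\ge3$ be an integer, $0\le s\le2$, and let $N,q$ be large.*

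*(i) Consider any randomized, adaptive method that knows $L$ and $\psi$ and evaluates $f$ at $N$ points. For some $v_*$ with $\|v_*\|_{C^m}\le1$, its $H^s$ error is at least $cN^{-(m-s)/d}$ with probability at least $1/2$. Under (A2), for some $v_*$ with $\|v_*\|_{H^m}\le1$, the error is at least $cN^{-(m-2)/d-1/2}$ with probability at least $1/2$.*

*(ii) Consider parallel tanh networks with $q$ sub-networks of fixed width and depth, and all weights bounded by a fixed power of $q$. Some $v_*$ with $\|v_*\|_{C^m}\le1$ has $H^s$ distance at least $c(q\log q)^{-(m-s)/d}$ from all of them. Here $c$ also depends on the width, the depth and the power.*

**Remark 3.1.** Each PSGD step evaluates $f$ once, so (i) also bounds $T_{\rm iter}$ from below. On the event of Step 4 our weights are at most $q$, so (ii) applies. Hence for $d\ge3$ the exponent $d/(2m-1)$ is optimal for each of $q$, $N$ and $T_{\rm iter}$, and Theorem 3.5(ii) is minimax optimal in $N$ for every $s$, up to logarithms.

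No bound through $\mathcal J$ can give this exponent. By (2.2), solving (2.1) with source $Lv_{\mathcal A}$ produces an estimator with squared $H^2$ error at most $C\mathcal J(v_{\mathcal A})$. By (i) with $s=2$, $\mathcal J(v_{\mathcal A})$ is at least of order $N^{-2(m-2)/d}$ in the worst case.

**Remark 3.2.** The algorithm needs only an upper bound $\bar m$ for the smoothness, and it allows arbitrary over-parameterization $M\ge n$. Unlike in [12], the expectation is over the collocation points. The inner weights are trained and may be unconstrained, but Step 4 shows that they move little. The powers of the logarithm are large, so the result concerns exponents and is not a practical tuning rule.

Finally, the exponents of [12] can be reduced without blocks or boundary weights.

**Proposition 3.1.** *Assume (A1) and put $\bar d=\max\{d,2m-1\}$. Train a single block with $M\ge n$, $B=n^{1/\bar d}$, $\tau=\theta^2n/(\ell^2B^3)$, $\xi\le B$ and $\rho\ge n$, using the unweighted loss $\mathcal L_1$ in (2.3). With probability at least $1-\exp(-c\ell^2)$ over the initialization, the iterates $v_t$ satisfy*
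$$\frac1n\sum_{t<n}\mathbb E_{\rm SGD}\,\mathcal J(v_t)\lesssim(1+\xi^2)\,n^{-(2m-4)/\bar d}.$$

*Proof.* The block is admissible because $\bar d>3$. Let $\boldsymbol c^*$ attain $\varepsilon_{app}:=\varepsilon_{app}(\mathcal R_Bv_*)$. Since $\|(v_*)_B\|^2_{H^{(d+1)/2}(\mathbb R^d)}\le CB^{\bar d+1-2m}$, Theorem 3.2 gives $\varepsilon_{app}^2\lesssim B^{4-2m}$.

Thus $|\boldsymbol c^*|^2\le\tau\varepsilon_{app}^2\le n$, so $\boldsymbol c^*$ is feasible and the projection does not increase the distance to it. Replacing $\mathcal R_B$ by $\mathcal R_1$ does not increase any of the norms involved. Hence Lemma 3.2(b) and (3.8) remain valid, now with $\|r_t\|^2=\mathcal J(v_t)$. Summing (3.8) bounds the average by
$$4\varepsilon_{app}^2+4G\xi^2|\boldsymbol c^*|^2/M\le4(1+\xi^2)\varepsilon_{app}^2.\qquad∎$$

## 4 Conclusion

For smooth elliptic problems on convex domains in dimension $d\ge3$, one pass of PSGD attains the optimal width, sample size and iteration count together, up to logarithms. The ascent gives the optimal $H^2$ error, and the descent converts it into the optimal error in weaker norms. The present analysis does not settle the optimal exponents for $d\le2$, or in $H^{1/2}$ for rough coefficients.

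## A Some properties of the neural networks

Each derivative of $\tanh$ of positive order is bounded by a multiple of ${\rm sech}^2$. Hence, for $|\boldsymbol\omega|_\infty\le2B$,
$$|\phi_{\boldsymbol\omega}|+|\nabla_{\boldsymbol\omega}\phi_{\boldsymbol\omega}|\le C,\qquad|L\phi_{\boldsymbol\omega}|+|\nabla_{\boldsymbol\omega}L\phi_{\boldsymbol\omega}|\le C\big(1+|\boldsymbol w|^2{\rm sech}^2(\boldsymbol w\cdot x+b)\big). \tag{A.1}$$
Integration in the direction of $\boldsymbol w$ gives $\int_{\mathcal D}|\boldsymbol w|\,{\rm sech}^4(\boldsymbol w\cdot x+b)\,dx\le C$. Therefore
$$\|\phi_{\boldsymbol\omega}\|_B^2+\|\nabla_{\boldsymbol\omega}\phi_{\boldsymbol\omega}\|_B^2\le CB^3. \tag{A.2}$$

*Proof of Lemma 3.2.* (a) We use [19, Lemma 1 and the remark after it]. If $Y_i$ are i.i.d. in a separable Hilbert space, $\|Y_i\|^2\le A$ and $\|\mathbb EY_1\otimes Y_1\|\le1$, then
$$\mathbb P\Big(\Big\|\frac1M\sum_{i=1}^MY_i\otimes Y_i-\mathbb EY_1\otimes Y_1\Big\|\ge\frac12\Big)\le4M^2\exp\Big(-\frac M{80A}\Big).$$
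Take $Y_i=\tau^{1/2}(I+\tau\Sigma)^{-1/2}\mathcal R_B\phi_{\boldsymbol\omega_i}$. By (A.2) we may choose $A=Cn/\ell^2$. The right side is then at most $\exp(-c\ell^2)$ for all $M\ge n$. Outside this event, $\tau(\Sigma-FF^*)\preceq\frac12(I+\tau\Sigma)$, which is (a).

(b) Let $A(x)=M^{-1}\sum_i{\rm sech}^2(\boldsymbol w_i\cdot x+b_i)$. Integration over $b_i$ gives $\mathbb EA(x)\le1/B$. By Chernoff's bound, $\mathbb P(A(x)>2/B)\le\exp(-M/(3B))$, and $M/B\ge\ell^2$.

Take a union bound over a grid of mesh $1/B$ in $[0,1]^d$. Since ${\rm sech}^2(z+z')\le\exp(2|z'|)\,{\rm sech}^2z$, we get $\sup_xA(x)\le C/B$ with the required probability. Then (A.1) gives $\|F(Z)\|^2\le CB^3$.

The mean value theorem, with (A.1) and (A.2), yields
$$\|\tilde F(Z)-F(Z)\|^2\le CB^4\xi^2/M\le CB^3,\qquad\|\tilde F-F\|^2\le CB^3\xi^2/M,$$
where we used $\xi\le B$ and $M\ge B^3$. ∎

*Proof of Lemma 3.3.* Markov's inequality on convex bodies [24] states that $\sup_{\mathcal D}|\nabla\pi|\le CR^2\sup_{\mathcal D}|\pi|$ for polynomials $\pi$ of degree at most $R$. So $|\pi|$ exceeds half its supremum on a set of measure at least $cR^{-2d}$. It follows that, for derivatives of order $j\le p$,
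$$\sup_{\mathcal D}|\nabla^j\pi|\le CR^{2j+d}\|\pi\|_{L^2}. \tag{A.3}$$

Put $R=\lceil2\log_2n\rceil$, $h=1/(8dB)$ and $\varpi=B^2n^{-2}|\boldsymbol\alpha|_1$. For $x\in\mathcal D$, the set $\mathcal D_x=x+h(\mathcal D-x)$ lies in $\mathcal D$ and contains $x$. On it, $|\boldsymbol w_i\cdot(x'-x)|\le1/4$.

Let $g$ be a second derivative of $u$, and let $\pi_x$ be its Taylor polynomial of degree $R$ at $x$. Since $\tanh''$ is holomorphic and bounded on $|{\rm Im}\,z|\le1$, Cauchy's estimate gives $|g-\pi_x|\le C\varpi$ on $\mathcal D_x$. Rescaling (A.3), we obtain for $j\le p-2$
$$|\nabla^jg(x)|=|\nabla^j\pi_x(x)|\le CR^{2j+d}B^j\big(h^{-d/2}\|g\|_{L^2(\mathcal D_x)}+\varpi\big).$$
Square and integrate over $x$. As $\mathcal D_x$ lies within distance $h\sqrt d$ of $x$, Fubini's theorem gives
$$\|u\|_{H^p}\le C\ell^{2p+d}B^{p-2}\big(\|u\|_{H^2}+\varpi\big). \tag{A.4}$$

Now apply Lemma 3.1 at scale $B'=C_1\ell^{2p+d}B$. By (3.3) and (A.4), $\mathcal T_{B'}(u)\le(C/C_1)(\|u\|_{H^2}+\varpi)$. For a large constant $C_1$ this term can be absorbed, so
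$$\|u\|_{H^2}\le C\ell^{3p+3d/2}\|u\|_B+\varpi.$$
Inserting this in (A.4) completes the proof. ∎

## B Proof of Lemma 3.1

For $u\in H^3$ and $0<h\le1/2$, put $\mathcal N_h(u)=h^{-3/2}\|u\|_\partial+(h\|u\|_{H^2}\|u\|_{H^3})^{1/2}$.

**Step 1: The Laplacian.** We claim that on any bounded convex domain $\Omega$,
$$\|\nabla^2u\|_{L^2}\le C\big(\|\Delta u\|_{L^2}+\mathcal N_h(u)\big), \tag{B.1}$$
with $C$ depending only on $d$ and on bounds for the diameter and inradius.

By the $H^2$ theory on convex domains [9, §§3.1–3.2], there is $u_0\in H^2\cap H_0^1$ with $\Delta u_0=\Delta u$ and $\|\nabla^2u_0\|_{L^2}\le\|\Delta u\|_{L^2}$. The function $u_1=u-u_0$ is harmonic and has the same trace as $u$.

Place the origin at the center of a largest inscribed ball, and let $1-\varrho$ be the Minkowski functional of $\Omega$. Then $\varrho$ is concave and Lipschitz on $\mathbb R^d$. On $\Omega$ it is comparable to the distance to $\partial\Omega$. We have
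$$2\int_\Omega\varrho|\nabla u_1|^2=\int_\Omega\varrho\,\Delta(u_1^2)=-\int_\Omega\nabla\varrho\cdot\nabla(u_1^2)\le C\|u\|_\partial^2.$$
For the last inequality, mollify $\varrho$, integrate by parts and pass to the limit. The mollifications have bounded gradient and nonpositive Laplacian.

The interior estimate for harmonic functions on balls of radius $ch$ now gives
$$\int_{\varrho\ge h}|\nabla^2u_1|^2\le Ch^{-2}\int_{\varrho\ge h/2}|\nabla u_1|^2\le Ch^{-3}\|u\|_\partial^2.$$
On the remaining strip, apply the trace inequality on the dilates $t\Omega$, $1-h<t<1$, and integrate in $t$:
$$\int_{0<\varrho<h}|\nabla^2u|^2\le Ch\|u\|_{H^2}\|u\|_{H^3}.$$
This proves (B.1).

**Step 2: Variable coefficients.** By a linear change of variables, (B.1) holds on $\mathcal D$ with $\sum\kappa_{ij}(x_0)\partial_i\partial_j$ in place of $\Delta$, with one constant $C_1$ for all $x_0\in\bar{\mathcal D}$. Choose a finite smooth partition of unity such that $\kappa$ varies by at most $1/(2C_1)$ in Frobenius norm on each support. Apply the estimate to each localized piece of $u$, absorb the variation of $\kappa$, and sum. This gives
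$$\|u\|_{H^2}\le C\big(\|Lu\|_{L^2}+\|u\|_{H^1}+\mathcal N_h(u)\big).$$

Take $u=w_B$ and $h=c_1/B$. Since $\|w_B\|_{H^3}\le CB\|w\|_{H^2}$, the second term of $\mathcal N_h(w_B)$ is at most $C\sqrt{c_1}\|w\|_{H^2}$. It can be absorbed for a small constant $c_1$. With (3.3) we obtain
$$\|w\|_{H^2}\le C\big(\|w\|_B+\mathcal T_B(w)+\|w\|_{H^1}\big). \tag{B.2}$$

**Step 3: Removing the $H^1$ term.** Suppose the lemma fails. Then there are $w^j$ and $B^j\ge1$ with $\|w^j\|_{H^2}=1$ and $\|w^j\|_{B^j}+\mathcal T_{B^j}(w^j)\to0$. A subsequence converges weakly in $H^2$ and strongly in $H^1$ to some $w$ with $Lw=0$ and zero trace. Uniqueness in (A1) gives $w=0$, which contradicts (B.2). ∎

## C Proof of Theorem 3.2

Write $g=w_B$ and $A=\|g\|_{H^{(d+1)/2}(\mathbb R^d)}$.

**Step 1: A ridge representation.** Normalize the Fourier transform so that $g(x)=\int\hat g(\zeta)\exp(i\zeta\cdot x)\,d\zeta$. In polar coordinates,
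$$g(x)=\int_{\mathbb S^{d-1}}g_\vartheta(\vartheta\cdot x)\,d\vartheta,\qquad g_\vartheta(z)=\frac12\int_{-B}^B\hat g(r\vartheta)|r|^{d-1}\exp(irz)\,dr.$$
The functions $g_\vartheta$ are real. By Plancherel's identity,
$$\int\|g_\vartheta'\|_{L^2(\mathbb R)}^2\,d\vartheta=C\int|\hat g(\zeta)|^2|\zeta|^{d+1}d\zeta\le CA^2.$$

Let $z_*=\sqrt d+1$ and $\mathcal I=[B/(2z_*),B/z_*]$. For $\lambda\in\mathcal I$, convolution with $k_\lambda(z)=\lambda\,{\rm sech}^2(\lambda z)$ has the multiplier $(\pi r/\lambda)/\sinh(\pi r/(2\lambda))$, which is at least $c$ for $|r|\le B$. Hence $g_\vartheta'=k_\lambda*h_{\vartheta,\lambda}$ with $\|h_{\vartheta,\lambda}\|_{L^2(\mathbb R)}\le C\|g'_\vartheta\|_{L^2(\mathbb R)}$. Define
$$\tilde g(x)=\frac1{|\mathcal I|}\int_{\mathbb S^{d-1}}\int_{\mathcal I}\int_{-z_*}^{z_*}h_{\vartheta,\lambda}(z)\tanh\big(\lambda(\vartheta\cdot x-z)\big)\,dz\,d\lambda\,d\vartheta.$$

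The gradient $\nabla(g-\tilde g)(x)$ is the corresponding integral of $\vartheta\,h_{\vartheta,\lambda}(z)k_\lambda(\vartheta\cdot x-z)$ over $|z|>z_*$. There $|\vartheta\cdot x-z|\ge1$ for $x\in\bar{\mathcal D}$. Outside $[-1,1]$, both $k_\lambda$ and $k'_\lambda$ have $L^2$ norm at most $C\exp(-cB)$.

Fix $x_0\in\mathcal D$ and put $g_*=(g-\tilde g)(x_0)$. The Cauchy–Schwarz inequality and the Sobolev embedding give
$$\|g-\tilde g-g_*\|_{C^2(\bar{\mathcal D})}\le CA\exp(-cB),\qquad|g_*|\le CA. \tag{C.1}$$

**Step 2: Passing to the initialization law.** The map $(\vartheta,\lambda,z)\mapsto(\boldsymbol w,b)=(\lambda\vartheta,-\lambda z)$ sends the integration domain injectively into $[-B,B]^{d+1}$, with Jacobian $\lambda^d$. On its image, the uniform law $(2B)^{-d-1}\lambda^d\,d\vartheta\,d\lambda\,dz$ is comparable to $|\mathcal I|^{-1}d\vartheta\,d\lambda\,dz$. Therefore
$$\tilde g(x)=\mathbb E\big[\alpha_0(\boldsymbol w,b)\tanh(\boldsymbol w\cdot x+b)\big]\quad\text{with}\quad\mathbb E\alpha_0^2\le CA^2.$$
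Put $\alpha(\boldsymbol\omega)=3(a\alpha_0+a'g_*)/B$. The variables $a/B$ and $a'/B$ are centered, have variance $1/3$, and are independent of each other and of $(\boldsymbol w,b)$. Hence $\mathbb E[\alpha\phi_{\boldsymbol\omega}]=\tilde g+g_*$ and $\mathbb E\alpha^2\le CA^2$.

**Step 3: Conclusion.** The operator $\mathcal S\alpha=\mathbb E[\alpha\,\mathcal R_B\phi_{\boldsymbol\omega}]$ satisfies $\mathcal S\mathcal S^*=\Sigma$. By Lemma 3.2(a),
$$\varepsilon_{app}(\mathcal S\alpha)^2\le2\big\langle\mathcal S\alpha,(I+\tau\mathcal S\mathcal S^*)^{-1}\mathcal S\alpha\big\rangle\le2\tau^{-1}\mathbb E\alpha^2\le CA^2/\tau.$$
By (3.3) and (C.1), $\|\mathcal R_Bw-\mathcal S\alpha\|\le C\mathcal T_B(w)+CA\exp(-cB)$, after decreasing $c$. Since $\varepsilon_{app}$ is a norm bounded by $\|\cdot\|$, the theorem follows. ∎

## D Proof of Theorem 3.6

Inside a fixed cube compactly contained in $\mathcal D$, place $J$ disjoint cubes $x_i+(0,h)^d$ with $h\asymp J^{-1/d}$. Choose $\varphi=\Delta\varphi_0$ with $\varphi_0\in C_c^\infty((0,1)^d)$ and $\|\varphi\|_{L^2(\mathbb R^d)}=1$. Put
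$$\varphi_i=h^{-d/2}\varphi\big((\cdot-x_i)/h\big),\qquad\Gamma u=\big((u,\varphi_i)\big)_{i\le J}.$$
Then $|\Gamma u|\le\|u\|_{L^2}$, and integration by parts gives $|\Gamma u|\le Ch^2\|u\|_{H^2}$. By interpolation,
$$|\Gamma u|\le Ch^s\|u\|_{H^s}. \tag{D.1}$$

For $\sigma\in\{\pm1\}^J$, let $v_\sigma=c_0h^{m+d/2}\sum_i\sigma_i\varphi_i$, with $c_0$ so small that $\|v_\sigma\|_{C^m}\le1$. These functions vanish on the boundary. If the signs of $\Gamma v$ differ from $\sigma$ in at least $J/4$ places, then
$$|\Gamma(v-v_\sigma)|\ge c_1h^m. \tag{D.2}$$

**(i)** Take $J=2N$ and $\sigma$ uniformly random. A value of $Lv_\sigma$ depends on at most one sign. Condition on the internal randomness of the method and on the signs of the cubes it visits. At least $J/2$ signs remain independent and uniform. So with probability at least $1/2$, the output gets at least $J/4$ signs wrong. Now (D.1), (D.2) and averaging over $\sigma$ give the first bound.

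For the second bound, take $\psi=0$ and
$$f_\sigma=c_0h^{m-2}\sum_i\sigma_i\tilde\varphi\big((\cdot-x_i)/h\big),$$
where $\tilde\varphi\in C_c^\infty((0,1)^d)$ has integral one. By (2.2), the solution $v_*$ lies in the unit ball of $H^m$ for small $c_0$. Let $z\in C_c^\infty(\mathcal D)$ equal one on the fixed cube. Then
$$(v_*,L^*z)=\int f_\sigma=c_0h^{m-2+d}\sum_i\sigma_i.$$
Each value of the sum of the unvisited signs has probability at most $C/\sqrt J$. This sum therefore differs from any given number by at least $c\sqrt J$ with probability at least $1/2$. On that event the $L^2$ error is at least $ch^{m-2+d/2}$, as claimed.

**(ii)** The networks have at most $Cq$ parameters, and the map from parameters to $L^2$ is Lipschitz with constant $q^C$. So the class has an $L^2$ net of mesh $c_1h^m/2$ with at most $(Cq/h)^{Cq}$ points.

Fix a net point $v$. By Hoeffding's inequality, the fraction of $\sigma$ that differ from the signs of $\Gamma v$ in fewer than $J/4$ places is at most $\exp(-J/8)$. Take $J=\lceil C_1q\log q\rceil$ with $C_1$ large. Then some $\sigma$ satisfies (D.2) for every net point. Every network $v$ consequently has $|\Gamma(v-v_\sigma)|\ge c_1h^m/2$, and (D.1) completes the proof. ∎
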